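# Optimal rates for the out-of-bag weighting of copula forests

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how well the trees of a bagged copula estimator can be weighted when no validation sample is set aside. With $n$ observations and $N$ trees, the best single tree can be matched with an excess integrated square error of order $\log N/n$, as with a validation sample. For the best signed combination, the optimal excess is $\min\{1,e^N/n\}$ instead of $N/n$. For the best mixture it is $\min\{1,e^N/n,\sqrt{\log N/n}\}$, up to a factor $\sqrt{\log\log n}$ in a narrow range of $N$. The lower bounds rest on secret sharing. We also show that the out-of-bag criterion used to weight forests of Copula Recursive Trees can be inconsistent, even when all trees but one are exact.

## 1. Introduction

Bagging [3] averages estimators fitted on $N$ bootstrap resamples. Each resample misses about 37% of the data, and these out-of-bag observations have long been used to choose unequal weights [11, 15]. Laverny, Masiello, Maume-Deschamps and Rullière [8] do so for forests of Copula Recursive Trees (CORT). They minimize an out-of-bag integrated square error over the simplex, call the resulting forest optimal, and apply the construction to other base estimators as well. We ask how close to the best weights this procedure, or any other, can come.

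When an independent validation sample is available, the answer is given by aggregation theory [14]. For densities bounded by $L$, Rigollet and Tsybakov [12, Theorems 2.1 and 2.2] match the best linear and convex combinations within $LN/n$ and $4LN/n$. Bellec [1] matches the best single candidate at the optimal rate $\log N/n$. Results without sample splitting exploit a known form of the estimators, such as affine estimators [10] or regression trees whose splits ignore the responses [5]. Out-of-bag PAC-Bayesian bounds [9] control the risk of a weighted vote, but do not give its optimal distance to the best one. To our knowledge, the optimal rates of out-of-bag aggregation were not known.

Since every tree has about $n/e$ validation points, one might expect the classical rates to survive. This is true only for the easiest target. All rates below are capped at a constant.

| Target | Validation sample | Out-of-bag |
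|---|---|---|
| Best tree | $\log N/n$ | $\log N/n$ |
| Best mixture | at most $N/n$ | $\min\{e^N/n,\sqrt{\log N/n}\}$ |
| Best signed combination | $N/n$ | $e^N/n$ |

With $\log^2 n$ trees, for instance, the cost of finding the best mixture rises from nearly $n^{-1}$ to more than $n^{-1/2}$. The reason is that a combination of trees can contain a feature that is almost invisible unless all of them are examined together. Such a feature can only be checked on observations that all these trees have missed.

Section 2 defines the problem and states the rates. Section 3 constructs weights that attain them, and Section 4 proves the lower bounds. Section 5 examines the criterion of [8], and Section 6 lists what remains open.

## 2. The weighted forest

### 2.1. Definition

Let $\mathbb I=[0,1]^d$ with $d\ge2$, let $\|\cdot\|$ be the norm of $L_2(\mathbb I)$, and fix $L\ge2$. The observations $U_1,\dots,U_n$ are i.i.d. with a copula density $c\le L$.

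**Definition 1 (Forest).** The *design* $\mathcal D$ consists of $N$ bootstrap lists, each of $n$ uniform indices, and of seeds $t_1,\dots,t_N$ uniform on $[0,1]$. These are all independent, and independent of the data. A *base learner* is a measurable map that turns a resample and a seed into a copula density, bounded by $L$ and constant on the boxes of a finite partition. The *tree* $\hat c_j$ is the output of a learner $A_j$ on the $j$th resample and seed. The *forest* with weights $\omega$ is $\hat c_\omega=\sum_j\omega_j\hat c_j$.

We use three sets of weights:
$$\Omega_\pm=\Big\{\omega\in\mathbb R^N:\sum_j\omega_j=1\Big\},\qquad \Omega=\Omega_\pm\cap[0,1]^N,\qquad \Omega_s=\{\omega\in\Omega:|\mathrm{supp}\,\omega|\le s\}.$$
Weights in $\Omega$ give a copula. Weights in $\Omega_\pm$ preserve the uniform margins, but not necessarily positivity.

**Definition 2 (Minimax regret).** A *rule* is any estimator $\tilde c$ computed from the observations, the design and the fitted trees. For a set $W$ of weights, let
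$$R(W)=\inf_{\tilde c}\ \sup_{c,A_1,\dots,A_N}\mathbb E\Big\{\|\tilde c-c\|^2-\inf_{\omega\in W}\|\hat c_\omega-c\|^2\Big\}.$$
We write $R^\circ(W)\le R(W)$ when the supremum is restricted to $A_1=\dots=A_N$.

**Remark 1 (Scope).** A rule may inspect the trees everywhere, including at their training points. It does not know the learners, and so cannot refit them. Our lower bounds concern the worst base learner, not the CORT splitting algorithm in particular. We work with true copula samples rather than ranks.

### 2.2. Properties

Constants in $\lesssim$ and $\asymp$ depend only on $L$, and $\wedge$ denotes the minimum.

**Proposition 1 (Optimal rates).** *Let $N\ge2$, and let $n$ exceed an absolute constant.*

*(i) Signed combinations:*
$$R(\Omega_\pm)\asymp R^\circ(\Omega_\pm)\asymp 1\wedge\frac{e^N}{n}.$$

*(ii) Mixtures:*
$$\frac{e^N}{n}\wedge\frac1{\sqrt n}\ \lesssim\ R(\Omega)\ \lesssim\ 1\wedge\frac{e^N}{n}\wedge\sqrt{\frac{\log N}{n}}.$$
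*The right-hand side is the exact order of $R(\Omega)$ if $N\le\frac12\log n$ or $N\ge\frac12\log n+\sqrt{\log n}$. It is the exact order of $R^\circ(\Omega)$ if $N\ge\log^2n$.*

*(iii) Small subforests: $R(\Omega_1)\asymp1\wedge(\log N/n)$ and, for $1\le s\le N/2$,*
$$\frac{e^{2s}}{n}\wedge\frac1{\sqrt n}\ \lesssim\ R(\Omega_s)\ \lesssim\ \frac{e^{2s}s\log(nN)}{n}\wedge\sqrt{\frac{\log N}{n}}.$$

*The upper bounds in (ii) and (iii) are attained by forests with weights in $\Omega$, hence by proper copulas.*

The proof occupies Sections 3 and 4. We first record a few facts.

Let $O_j$ be the set of indices missing from the $j$th resample, let $O_J=\bigcap_{j\in J}O_j$, and let $S_i=\{j:i\in O_j\}$. Given the design and the observations outside $O_J$, the trees in $J$ are fixed and the observations in $O_J$ are i.i.d. with density $c$. We write $P_Jh$ for the average of $h(U_i)$ over $i\in O_J$, with value $0$ if $O_J$ is empty.

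Each tree belongs to $S_i$ independently, with probability $q=(1-1/n)^n\in[1/4,1/e]$. Moreover, $q^{-k}\le e^{k+1}$ when $k\le\log n$.

Multinomial counts are negatively associated. This property is preserved by independent unions and by decreasing functions of disjoint groups of variables, and it implies the usual Chernoff–Hoeffding bounds [7]. In particular,
$$\Pr\big(|O_J|<nq^{|J|}/2\big)\le\exp\big(-nq^{|J|}/8\big).\tag{1}$$

Finally, two densities bounded by $L$ are at squared distance at most $2L$. Any weights in $\Omega$ therefore have regret at most $2L$, which we call the trivial bound.

## 3. Estimation of the weights

### 3.1. Nested out-of-bag sets

The first rule adapts the projection estimator of [12]. Each direction is validated on the observations missed by the trees that define it.

> **Algorithm 1 (Nested weighting).** Let $W$ be $\Omega$ or $\Omega_\pm$.
> 1. Apply Gram–Schmidt to $\hat c_1,\dots,\hat c_N$, obtaining $\phi_1,\dots,\phi_N$. Set $\phi_k=0$ when the $k$th residual vanishes.
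> 2. Set $\hat\alpha_k=P_{\{1,\dots,k\}}\phi_k$ and $\bar c=\sum_k\hat\alpha_k\phi_k$.
> 3. Return the projection $\tilde c$ of $\bar c$ onto $\{\hat c_\omega:\omega\in W\}$.

**Proposition 2 (Few trees).** *Algorithm 1 has expected regret at most $20Lq^{-N}/n$ against $W$.*

**Proof.** Let $f$ be the best forest and $\alpha_k=\langle\phi_k,c\rangle$. The projection inequality $\|\tilde c-\bar c\|^2+\|\tilde c-f\|^2\le\|f-\bar c\|^2$ gives
$$\|\tilde c-c\|^2-\|f-c\|^2\le2\langle\bar c-c,\tilde c-f\rangle-\|\tilde c-f\|^2\le\sum_k(\hat\alpha_k-\alpha_k)^2,$$
since $\tilde c-f$ lies in the span of the $\phi_k$.

The function $\phi_k$ depends only on the first $k$ trees, and $\alpha_k^2\le\int\phi_k^2c\le L$. With $\mu=nq^k$, inequality (1) yields
$$\mathbb E(\hat\alpha_k-\alpha_k)^2\le L\,\mathbb E\frac1{\max(1,|O_{\{1,\dots,k\}}|)}\le L\Big(\frac2\mu+e^{-\mu/8}\Big)\le\frac{10L}{\mu}.$$
Summing over $k$ concludes. ∎

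### 3.2. Separate out-of-bag sets

**Proposition 3 (Many trees).** *A minimizer over $\Omega$ of*
$$\|\hat c_\omega\|^2-2\sum_j\omega_jP_{\{j\}}\hat c_j\tag{2}$$
*has expected regret $\lesssim\sqrt{\log N/n}$ against $\Omega$.*

**Proof.** By the trivial bound, we may assume $\log N\le n/64$. By (1), all $|O_j|$ are at least $n/8$, except with probability at most $e^{-n/64}$. The regret is at most $4\max_j|P_{\{j\}}\hat c_j-\langle\hat c_j,c\rangle|$. Given such a design, each error is sub-Gaussian with variance proxy $2L^2/n$. Whatever their dependence, the expected maximum is at most $2L\sqrt{\log(2N)/n}$. ∎

### 3.3. Pairwise comparisons

For small subforests, we compare each pair on the observations that both have missed. We combine estimation by pairwise tests [2] with the variance penalty of Q-aggregation [1, 6]. Intersections of two out-of-bag sets are also used in [9].

Fix $\omega^1,\dots,\omega^M\in\Omega_s$ with $M\ge2$, and let $F_a=\hat c_{\omega^a}$. Let $J(a,b)$ be the union of the supports of $\omega^a$ and $\omega^b$, and set $D_{ab}=P_{J(a,b)}(F_a-F_b)$. For a probability vector $\pi$, write $F_\pi=\sum_a\pi_aF_a$ and
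$$\Psi(\pi,b)=\|F_\pi\|^2-\|F_b\|^2+\sum_a\pi_a\Big(\tfrac12\|F_a-F_b\|^2-2D_{ab}\Big).$$

**Proposition 4 (A list of subforests).** *If $\hat\pi$ minimizes $\max_b\Psi(\pi,b)$, then*
$$\mathbb E\Big\{\|F_{\hat\pi}-c\|^2-\min_b\|F_b-c\|^2\Big\}\lesssim\frac{e^{2s}\log M}{n}.$$

**Proof.** The matrix $D$ is antisymmetric, and
$$\tfrac12\sum_{a,b}\pi_a\pi_b\|F_a-F_b\|^2=\sum_b\pi_b\|F_b\|^2-\|F_\pi\|^2.$$
Hence $\sum_b\pi_b\Psi(\pi,b)=0$ for every $\pi$. Since $\Psi$ is convex in $\pi$, the minimax theorem gives $\max_b\Psi(\hat\pi,b)\le0$. Expanding the squares, the regret is then at most $\max_{a,b}X_{ab}$, where
$$X_{ab}=2\big(D_{ab}-\langle F_a-F_b,c\rangle\big)-\tfrac12\|F_a-F_b\|^2.$$

Let $\mu=nq^{2s}$. By the trivial bound, we may assume $2s\le\log n$ and $\log M\le\mu/32$. By (1), every $O_{J(a,b)}$ then has at least $\mu/2$ elements, except with probability at most $e^{-\mu/16}\le16/\mu$.

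Fix such a design and a pair $(a,b)$. Put $h=F_a-F_b$, $r=|O_{J(a,b)}|$ and $\lambda=\mu/(16L)$. We have $|h|\le L$ and $\int h^2c\le L\|h\|^2$. Condition on the observations outside $O_{J(a,b)}$ and use $e^x\le1+x+x^2$ for $|x|\le1$. This gives
$$\mathbb E\,e^{\lambda X_{ab}}\le\exp\big\{(4\lambda^2L/r-\lambda/2)\|h\|^2\big\}\le1.$$
So the expectation of $\max_{a,b}X_{ab}$ given the design is at most $\lambda^{-1}\log M^2=32L\log M/\mu$. ∎

Taking the $N$ vertices as the list bounds $R(\Omega_1)$. For $\Omega_s$, take all its elements whose entries are multiples of $1/n$; there are at most $\{N(n+1)\}^s$ of them. This restriction costs at most $L/n$, because the average of $n$ trees drawn independently from $\omega$ has mean $\hat c_\omega$ and integrated variance at most $L/n$. Since also $R(\Omega_s)\le R(\Omega)$, all upper bounds of Proposition 1 are proved.

## 4. Limits of out-of-bag validation

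In secret sharing [13], several participants can reconstruct a secret together, while incomplete groups learn nothing. Here the trees are the participants. We first reduce the problem to one with missing coordinates. Lower bounds for a related model, in which only a limited number of attributes can be read per example, are given in [4].

### 4.1. From sharing schemes to forests

**Definition 3 (Sharing scheme).** A scheme consists of numbers $G\ge2$ and $0<\delta\le1/8$, a random *label* $\Lambda$ independent of the design, and the following functions of $\Lambda$:

- a baseline $g\in[-1/4,1/4]$;
- secrets $\sigma_1,\dots,\sigma_G\in\{-1,1\}$, with $\mathbb E\,\sigma_a\sigma_b\le0$ for $a\ne b$;
- shares $v_j=v_j(\Lambda,t_j)\in[-1,1]$, for $1\le j\le N$.

A share is *visible* if it is held by a tree of $S_1$. The *leakage* and the *defect* of the scheme are
$$\chi=\max_b\mathbb E\Big[\mathbb E\big\{\sigma_b\mid\mathcal D,(v_j)_{j\in S_1}\big\}^2\Big],\qquad
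\beta=\max_b\mathbb E\inf_{\omega\in W}\mathbb E\Big\{\Big(\sum_j\omega_jv_j-g-\delta\sigma_b\Big)^2\Bigm|\mathcal D\Big\}.$$

**Proposition 5 (Reduction).** *If $48n\delta^2\chi\le\log G$, then $R(W)\ge\delta^2/16-\beta$. If the function $v_j(\cdot,\cdot)$ does not depend on $j$, the same bound holds for $R^\circ(W)$.*

**Proof.** We build the copulas, bound the available information, and then compare a rule with the best forest.

*Construction.* Cut $\mathbb I$ into $K$ equal strips $Q_k$ along the first coordinate. Halve $Q_k$ in its first two coordinates. Let $h_k$ take the values $\pm1$ in a checkerboard pattern on the four resulting boxes, and vanish outside $Q_k$. All one-dimensional margins of $h_k$ vanish, so $1+\sum_kx_kh_k$ is a copula density bounded by $2$ whenever $|x_k|\le1$.

Draw independent labels $\Lambda_1,\dots,\Lambda_K$ and a uniform $b\in\{1,\dots,G\}$. Let the true density and the trees be
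$$c_b=1+\sum_k(g+\delta\sigma_b)(\Lambda_k)\,h_k,\qquad
\hat c_j=1+\sum_{k:\ Q_k\text{ misses resample }j}v_j(\Lambda_k,t_j)\,h_k.$$
For fixed labels, the second formula defines base learners, which are identical if the functions $v_j$ are. It suffices to bound the regret averaged over the labels and $b$. We let $K\to\infty$ with everything else fixed.

*Information.* Let $k_i$ be the strip containing $U_i$, and let $\epsilon_i=h_{k_i}(U_i)$. Every strip has mass $1/K$, so the $k_i$ are i.i.d. uniform and independent of the labels and of $b$. They are distinct with probability at least $1-n^2/K$. Condition on distinct values.

Reveal the design, the observations, the labels of the unoccupied strips, and the vectors
$$Y_i=\big(v_j(\Lambda_{k_i},t_j)\big)_{j\in S_i}.$$
These determine all the trees. The unoccupied labels carry no information on $b$, nor does the position of $U_i$ given $(k_i,\epsilon_i)$.

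Given $b$ and the design, the pairs $(\Lambda_{k_i},\epsilon_i)$ are independent. Each has density $1+\epsilon(g+\delta\sigma_b)$ with respect to the law of a label and an independent fair sign. With conditional expectations taken under this reference law, $(Y_i,\epsilon_i)$ has density
$$1+\epsilon\,\mathbb E(g\mid Y_i)+\epsilon\,\delta\,\mathbb E(\sigma_b\mid Y_i).$$
Deleting the last term gives a density that is at least $3/4$ and does not depend on $b$. It defines a law $\mathbb P_0$ for the revealed variables, whose true law we denote by $\mathbb P_b$. Bound each Kullback–Leibler divergence by the chi-square divergence, sum over $i$, and average over the design:
$$\mathrm{KL}(\mathbb P_b,\mathbb P_0)\le\tfrac43n\delta^2\chi\le\tfrac1{36}\log G.$$
By Fano's inequality for $G\ge3$, and Pinsker's for $G=2$, every guess of $b$ is wrong with probability at least $1/4$.

*Errors.* The restrictions of $c_1,\dots,c_G$ to the unoccupied strips are known. By the law of large numbers, their mutual squared distances converge to limits at least $2\delta^2$. Guess $b$ by choosing the restriction closest to $\tilde c$. Outside an event of vanishing probability, a wrong guess forces $\|\tilde c-c_b\|\ge\delta/2$. Hence $\mathbb E\|\tilde c-c_b\|^2\ge\delta^2/16-o(1)$.

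On the other hand, for fixed $b$, design and $\omega$,
$$\|\hat c_\omega-c_b\|^2\le\frac1K\sum_k\Big(\sum_j\omega_jv_j-g-\delta\sigma_b\Big)^2(\Lambda_k)+\frac nK\Big(1+\sum_j|\omega_j|\Big)^2.$$
Take conditional expectations, let $K\to\infty$, and minimize over $\omega$. The error of the best forest is at most $4$, so the reverse Fatou lemma bounds its expectation by $\beta+o(1)$. ∎

Take $G=N$ independent fair signs, $g=0$ and $v_j=\delta\sigma_j$. Then $\chi\le1$ and $\beta=0$, which gives $R(\Omega_1)\gtrsim1\wedge(\log N/n)$, as in the classical setting. The other bounds require schemes with small leakage.

### 4.2. Masks

A *mask* is a random variable with density $4\cos^2(2\pi x)$ on $[-1/4,1/4]$. From now on, a label consists of independent masks and fair signs.

**Proposition 6 (Masking).** *Let $Y=a\sigma+\Gamma Z+Y'$, where the fair sign $\sigma$, the vector of masks $Z$ and the vector $Y'$ are independent, and $a,\Gamma$ are deterministic. If $\Gamma z=a$, then $\mathbb E\{\mathbb E(\sigma\mid Y)^2\}\le160|z|^2$, where $|z|$ is the Euclidean norm.*

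**Proof.** The vector $Y$ is a function of $Z+\sigma z$ and $Y'$. Let $p$ be the density of $Z$, and let $p_\pm=p(\cdot\mp z)$. By Jensen's inequality, the quantity to bound is at most
$$\int\frac{(p_+-p_-)^2}{2(p_++p_-)}\le\int(\sqrt{p_+}-\sqrt{p_-})^2\le\int\langle2z,\nabla\sqrt p\rangle^2=16\pi^2|z|^2.\qquad∎$$

We apply this to the visible shares, given the design. We say that $z$ *imitates* $\sigma_b$ if shifting the masks by $z$ has the same effect on these shares as adding one to $\sigma_b$.

### 4.3. Signed combinations

**Proposition 7 (Polynomial shares).** *$R^\circ(\Omega_\pm)\gtrsim1\wedge(e^N/n)$.*

**Proof.** We use a real version of Shamir's scheme. Take $G=2$, $\sigma_2=-\sigma_1$, $g=Z_0$ and, for $0<\eta\le1/4$,
$$v_j=Z_0+\frac1N\sum_{k=1}^{N-2}Z_kt_j^k+\eta\,\sigma_1t_j^{N-1}.$$
The seeds are almost surely distinct. The Vandermonde system
$$\Big(\sum_j\omega_jt_j^k\Big)_{0\le k\le N-1}=(1,0,\dots,0,\pm\delta/\eta)$$
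therefore has a solution, which lies in $\Omega_\pm$. Thus $\beta=0$.

If $|S_1|<N$, some polynomial of degree at most $N-2$ agrees with $t^{N-1}$ at the visible seeds. So $\sigma_1$ is imitated by $\eta z$, with $z$ depending only on the design. Proposition 6 and dominated convergence give $\limsup_{\eta\to0}\chi\le q^N$. Choose $\eta$ such that $\chi\le2e^{-N}$, and apply Proposition 5 with $\delta^2=\frac1{64}\wedge\frac{e^N\log2}{96n}$. ∎

### 4.4. Mixtures

The weights above are very large. To reconstruct a secret with weights in $\Omega$, take independent secrets and coefficients $\gamma_{bk}\ge0$ with $\sum_k\gamma_{bk}\le1/2$. Define the *heads*
$$H_b=\frac{g+\delta\sigma_b-\sum_k\gamma_{bk}Z_k}{1-\sum_k\gamma_{bk}}\in[-1,1].$$
Each share will be a head, a mask, or zero. The target $g+\delta\sigma_b$ is a convex combination of $H_b$ and the masks $Z_k$ with $\gamma_{bk}>0$.

Each head has *private* masks of ranks $k=1,2,\dots$, which appear in no other head. The private mask of rank $k$ has coefficient $1/(8k^2)$, and these coefficients sum to less than $1/4$. If that mask is invisible, shifting it by $-8k^2\delta$ imitates $\sigma_b$. By Proposition 6, the leakage of $\sigma_b$ given such a design is at most
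$$Ck^4\delta^2.\tag{3}$$
Here and below, $C$ is a large absolute constant and $\kappa$ a small one.

**Proposition 8 (Two heads).** *We have $R(\Omega)\gtrsim(e^N/n)\wedge n^{-1/2}$. For $s\le N/2$, we have $R(\Omega_s)\gtrsim(e^{2s}/n)\wedge n^{-1/2}$.*

**Proof.** Take two heads with $m_1$ and $m_2$ private masks, where $m_1+m_2+2\le N$. Give each head and each private mask to one tree, and zero to the other trees. Let $g$ be a further mask, held by no tree.

Suppose the smallest rank of an invisible private mask is $k$, an event of probability at most $q^{k-1}$. If this mask belongs to $H_b$, then (3) applies. If it belongs to the other head, shift it by $8k^2\delta$ and shift $g$ by $\delta$. This leaves the other head unchanged and imitates $\sigma_b$, so (3) holds again. Since $\sum_kk^4q^{k-1}$ is bounded,
$$\chi\le e^{-m_1-m_2}+C\delta^2.$$
Proposition 5 therefore applies with $\delta^2=\kappa\{(e^{m_1+m_2}/n)\wedge n^{-1/2}\}$. Choose $(m_1,m_2)=(N-2,0)$ for $\Omega$, and $m_1=m_2=s-1$ for $\Omega_s$. In both cases $\beta=0$. ∎

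To gain the factor $\sqrt{\log N}$, we need many heads. It is enough to have
$$\log G\ge\tfrac1{21}\log N\qquad\text{and}\qquad\chi\le C\delta^2+n^{-1/2},\tag{4}$$
since Proposition 5 then applies with $\delta^2=\kappa\big(1\wedge\sqrt{\log N/n}\big)$. When $N$ is close to $\frac12\log n$, this requires the heads to share most of their masks.

**Proposition 9 (A common pool).** *If $N\ge\frac12\log n+\sqrt{\log n}$, then $R(\Omega)\gtrsim1\wedge\sqrt{\log N/n}$.*

**Proof.** Take $g=0$ and $G=\lfloor N^{1/5}\rfloor$ heads, each with $m=\lceil8G\log N\rceil$ private masks. Add a pool of $m'=N-G(m+1)$ masks, the $p$th of which has coefficient $(p/N)^{b-1}/(4N)$ in $H_b$. Give each head and each mask to one tree, so that $\beta=0$. Fix $b$ and distinguish three cases.

First, some private mask of $H_b$ may be invisible. By (3), these designs contribute at most $C\delta^2$ to the leakage.

Second, all its private masks may be visible while at least $G$ pool masks are not. This has probability at most $e^{-m}\le N^{-8G}$. A shift $z$ of $G$ invisible pool masks imitates $\sigma_b$ if
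$$\sum_p(p/N)^{a-1}z_p=-4N\delta\,\mathbb 1_{a=b},\qquad1\le a\le G.$$
The entries of the inverse of this Vandermonde matrix are coefficients of Lagrange polynomials. The nodes lie in $[0,1]$ and are at least $1/N$ apart, so these entries are at most $(2N)^{G-1}$ in absolute value. Hence $|z|^2\le4G(2N)^{2G}\delta^2\le N^{8G}\delta^2$, and this case contributes at most $160\delta^2$.

Third, fewer than $G$ pool masks may be invisible. For large $n$, this has probability at most
$$N^Ge^{G-m'}=\exp\{-N+O(N^{2/5}\log N)\}\le e^{-N+\sqrt N}\le n^{-1/2}.$$
This proves (4). ∎

So far the shares were assigned in advance. With a common learner, each tree must draw its share from its seed.

**Proposition 10 (A common learner).** *If $N\ge\log^2n$, then $R^\circ(\Omega)\gtrsim1\wedge\sqrt{\log N/n}$.*

We prove this in the supplementary material. It completes the proof of Proposition 1.

## 5. Investigation of the self-normalized criterion

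The weights of [8] minimize
$$\hat J(\omega)=\|\hat c_\omega\|^2-\frac2n\sum_{i=1}^n\frac{\sum_{j\in S_i}\omega_j\hat c_j(U_i)}{\sum_{j\in S_i}\omega_j}.$$
Unlike (2), this criterion renormalizes the weights at each observation. A dominant tree can then control the first term while affecting only 37% of the second. We show the effect on the first example of [8].

**Dataset 1 (Four squares).** The density $c$ equals $4$ on four squares of side $1/4$, one in each row and column of the regular grid, and vanishes elsewhere. Thus $\|c\|^2=4$ and $\|c-1\|^2=3$.

**Proposition 11 (Inconsistency).** *On Dataset 1, suppose that $N'$ given trees equal $c$, and that the other $N-N'\ge1$ trees equal the independence density $1$. Assume $N'/\log n\to\infty$ and $\log N=o(n)$. Let $\hat\omega$ minimize $\hat J$ up to $o(1)$ over the strictly positive weights in $\Omega$. Then the total weight of the independence trees converges in probability to*
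$$a^*=\frac{e-3+\sqrt{(e-1)(e+3)}}{2(e-1)}\approx0.830.$$
*Moreover, $\|\hat c_{\hat\omega}-c\|^2\to3(a^*)^2\approx2.07$, and $\hat J(\hat\omega)$ converges to approximately $-4.86$.*

**Proof.** By Hoeffding's and the union bound, $|O_j|/n\to e^{-1}$ and $|O_j\cap O_k|/n\to e^{-2}$ in probability, uniformly in $j\ne k$. Likewise, the fraction of the exact trees that belong to $S_i$ tends to $e^{-1}$, uniformly in $i$. In particular, $\hat J$ is well defined with probability tending to one.

Let $T$ be the set of independence trees and $a$ their total weight. Let $x_i$ and $y_i$ be the total weights of $S_i\cap T$ and $S_i\setminus T$. Since $c(U_i)=4$ almost surely,
$$\hat J(\omega)=-7+3(1-a)^2+\frac6n\sum_i\frac{x_i}{x_i+y_i}.$$
Using $x_i\le a$ and then Jensen's inequality, we get, uniformly in $\omega$,
$$\frac1n\sum_i\frac{x_i}{x_i+y_i}\ge\sum_{j\in T}\frac{\omega_j}{n}\sum_{i\in O_j}\frac1{a+y_i}
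\ge\sum_{j\in T}\frac{\omega_j|O_j|/n}{a+\sum_{k\notin T}\omega_k|O_j\cap O_k|/|O_j|}=\frac{a}{1+ra}+o_P(1),$$
where $r=e-1$.

For fixed $a<1$, this bound is asymptotically attained by putting weight $a$ on one tree of $T$ and $(1-a)/N'$ on each exact tree. That point is a limit of strictly positive weights, and $\hat J$ is continuous there. The total weight of $T$ under $\hat\omega$ therefore asymptotically minimizes
$$\psi(a)=-7+3(1-a)^2+\frac{6a}{1+ra}.$$
On $(0,1]$, the derivative $\psi'$ has the sign of $r^2a^2+(2r-r^2)a-(2r-1)$. The only positive root is $a^*$, which is thus the unique minimizer of $\psi$. The remaining claims follow from $\|\hat c_\omega-c\|^2=3a^2$ and $\psi(a^*)\approx-4.86$. ∎

**Remark 2 (A value below the floor).** The quantity that $\hat J$ is meant to estimate is $\|\hat c_\omega-c\|^2-\|c\|^2$, which is at least $-4$ on Dataset 1. The value reported in [8] for the CORT forest on this dataset is $-4.81$. Proposition 11 exhibits a mechanism that produces such values. We have not rerun that experiment, and do not claim that this mechanism is the only cause.

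## 6. Conclusion

Out-of-bag observations are as good as a validation sample for competing with the best tree, but not with the best forest. The cost of weighting grows like $e^N/n$ up to about $\frac12\log n$ trees. Shortly after that point, no rule improves on the order of the quadratic program (2), whereas the self-normalized criterion need not be consistent.

The loss comes from the trees leaving out different observations. If they all leave out the same fixed fraction of the sample, the bound $N/n$ of [12] applies.

Three gaps remain:

- In the window $\frac12\log n<N<\frac12\log n+\sqrt{\log n}$, our bounds on $R(\Omega)$ differ by a factor of order at most $\sqrt{\log\log n}$.
- For a common learner and $N<\log^2n$, we have not determined $R^\circ(\Omega)$.
- For $s\ge2$, the bounds on $R(\Omega_s)$ agree only up to logarithmic factors.

## Supplementary material

**Proof of Proposition 10.** Take $g=0$ and $G=\lfloor N^{1/20}\rfloor$ heads, each with $m=\lceil N^{9/10}\rceil$ private masks. Put $\nu_k=7+1.1\log(k+1)$. Using its seed, a tree picks each head with probability $\nu_0/N$, and each private mask of rank $k$ with probability $\nu_k/N$. Otherwise its share is zero. The nonzero shares have total probability $O(N^{-1/20}\log N)$, which is at most $1/2$ for large $n$.

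We first bound the defect. The probability that $H_b$ or one of its masks is picked by no tree is at most
$$\sum_{k\ge0}e^{-\nu_k}\le11e^{-7}<1/64.$$
Outside this event, reconstruction is exact. On it, a tree with share zero has error $\delta^2$, and such a tree exists except with probability at most $2^{-N}$. Hence $\beta\le\delta^2/64+4\cdot2^{-N}$.

For the leakage, let $p_k$ be the probability that the private masks of $H_b$ of ranks $1,\dots,k$ are all visible, with $p_0=1$. Each tree independently makes the mask of rank $l$ visible with probability $q\nu_l/N$. Since $q\le1/e<0.37$ and $\nu_m/N\to0$, negative association of multinomial counts gives, for large $n$,
$$p_k\le\prod_{l=1}^k\Big\{1-\Big(1-\frac{q\nu_l}{N}\Big)^N\Big\}\le\exp\Big(-\sum_{l=1}^ke^{-0.37\nu_l}\Big)\le\exp\big(-k^{0.59}/20\big).$$
Thus $\sum_kk^4p_{k-1}$ is bounded. Also $m^{0.59}\ge(\log n)^{1.06}$, so $p_m\le n^{-1/2}$ for large $n$. By (3), $\chi\le C\delta^2+n^{-1/2}$, and (4) holds.

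Proposition 5, with $\delta^2=\kappa\big(1\wedge\sqrt{\log N/n}\big)$, now gives
$$R^\circ(\Omega)\ge\frac{3\delta^2}{64}-4\cdot2^{-N}\ge\frac{\delta^2}{32}$$
for large $n$, because $N\ge\log^2n$. ∎
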